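# Multinomial Goodness-of-Fit Against Arbitrary Alternatives: The Sample-Size Exponent of Studentized $U$-Statistic Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study goodness-of-fit testing for a multinomial distribution with $d$ bins against an arbitrary given set of alternatives. Our tests apply a Bonferroni correction to a list of split-sample, studentized $U$-statistics of order $k$, and each alternative must be detected by one member of the list. For fixed $k$ and fixed error probabilities, we prove that if any test succeeds with $n$ observations, then a test of this form succeeds with $n^{1+1/k}\,\mathrm{polylog}(nd)$ observations. No condition is placed on the null, the shape of the set, or the likelihood ratios. The kernels depend on the set and need not be efficiently computable. We also prove that the exponent $1+1/k$ is sharp for these tests, for every $k$. In particular, statistics defined by weight matrices have worst-case exponent $3/2$.

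## 1 Introduction

Let $X_1,X_2,\ldots$ be independent draws from an unknown probability vector $\pi$ on $[d]=\{1,\ldots,d\}$, where $d\ge2$. Given a null vector $\pi_0$ and a set $\mathcal P$ of probability vectors, we wish to test
$$H_0:\pi=\pi_0\quad\text{versus}\quad H_1:\pi\in\mathcal P.\tag{1}$$
We call $\mathcal P$ *testable with $n$ observations* if some test based on $X_1,\ldots,X_n$ has size at most $1/4$ and power at least $3/4$ throughout $\mathcal P$.

For sparse tables, Kim (2018) replaces Pearson's statistic by the $U$-statistic $U_A$ with kernel
$$h_A(y,x)=(e_y-\pi_0)^\top A\,(e_x-\pi_0),\tag{2}$$
where $e_x$ is a standard basis vector and $A$ is positive definite. He shows that suitable diagonal weights attain the global minimax rate when $\mathcal P$ is the complement of an $\ell_1$ ball. His paper closes with the problem of choosing $A$ when there is prior information about $\pi$.

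Such information is expressed by the set $\mathcal P$. It may specify which bins can change, how changes in different bins are linked, or anything else. The basic question is then how close well-chosen $U$-statistics can come to the best of all tests. The question is particularly delicate for sparse multinomials, where $\pi(x)/\pi_0(x)$ can be very large although no bin is observed twice.

We answer the question in the worst case over $\pi_0$ and $\mathcal P$, for the Bonferroni scans of studentized $U$-statistics defined in Section 2.

**Main results.** Both results are for fixed order $k$ and fixed error probabilities.

1. *A Universal Upper Bound (Section 3.1):* If $\mathcal P$ is testable with $n$ observations, then a scan of order $k$ solves (1) with $O(n^{1+1/k}\log^{2k+6}(nd))$ observations. This holds for every $\pi_0$ and every $\mathcal P$.
2. *A Matching Lower Bound (Section 3.2):* For every $\eta>0$, there are problems testable with $n$ observations for which scans of order $k$ need more than $n^{1+1/k-\eta}$, if each alternative is to be detected by one member. In these problems the null is uniform and $d$ is polynomial in $n$.

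Thus weight matrices can lose a polynomial factor, even when they are tailored to $\mathcal P$ and arbitrarily many are combined. The loss never exceeds $\sqrt n$ up to logarithms, and each increase in the order reduces it.

**Related work.** For $\ell_1$ separation, rates are due to Paninski (2008), Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019). Sharp constants for the uniform null are studied by Gupta and Price (2022) and Kipnis (2026). Combining quadratic tests is a standard route to optimality over particular classes (Baraud et al., 2003; Fromont and Laurent, 2006). Addario-Berry et al. (2010) treat combinatorial classes of Gaussian signals. Jia and Polyanskiy (2025) treat orthosymmetric Gaussian models and observe that testing complexities are still found largely case by case. For arbitrary hypotheses, testability is characterized by a distance between convex hulls (see Larsson et al., 2026), but this does not say which statistics suffice. Tests of low degree, without a scan, are studied as a model of efficient computation (Brennan et al., 2021). We know of no earlier result giving the tradeoff between order and sample size for arbitrary alternatives with unrestricted likelihood ratios.

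Several of our tools are borrowed. The statistic is a version of the cross $U$-statistic of Kim and Ramdas (2024). Approximating a functional by an estimated Taylor polynomial is familiar from higher-order influence functions (Robins et al., 2008). From adaptive data analysis we take approximate medians (Feldman and Steinke, 2017), posterior resampling (Jung et al., 2020), and mutual information as the cost of selection (Russo and Zou, 2016). The lower bound combines the limited independence of random polynomials (Joffe, 1974) with the multiple birthday phenomenon (as in Raskhodnikova et al., 2009). Holmgren and Wein (2021) also use polynomial codes to defeat low-degree tests.

**Outline.** Section 2 defines the tests. Section 3 states the two bounds and explains the arguments. Section 4 discusses what remains open. The proofs are in Appendix A.

## 2 Scans of Studentized $U$-Statistics

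A *kernel of order $k$* is a function $h:[d]^{k-1}\times[d]\to\mathbb R$ that is symmetric in its first $k-1$ arguments and satisfies $\sum_x\pi_0(x)h(y,x)=0$ for all $y$. Suppose we have $2N$ observations, with $N\ge k$. From the first half we form
$$f(x)=\binom N{k-1}^{-1}\sum_{1\le i_1<\cdots<i_{k-1}\le N}h(X_{i_1},\ldots,X_{i_{k-1}},x).\tag{3}$$
Writing $p(f)=\sum_xp(x)f(x)$, we then set
$$S_h=\sum_{i=N+1}^{2N}f(X_i),\qquad D_h^2=\sum_{i=N+1}^{2N}f(X_i)^2+N\pi_0(f^2).$$
So $S_h/N$ is a split-sample $U$-statistic of order $k$, and $D_h$ studentizes $S_h$. The next lemma calibrates it for every kernel and every null.

**Lemma 2.1.** *Let $f$ be a fixed function with $\pi_0(f)=0$, and let $\xi_1,\ldots,\xi_{N'}$ be independent draws from $\pi_0$, where $N'\le N$. For every $u>0$,*
$$\mathbb P\Big(\Big\{\sum_if(\xi_i)\Big\}^2>u\Big\{\sum_if(\xi_i)^2+N\pi_0(f^2)\Big\}\Big)\le3^{1/4}e^{-u/8}.$$

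A *scan of order $k$ and level $\alpha$* is a finite list of kernels $h_l$ of order $k$, with weights $\alpha_l>0$ satisfying $\sum_l\alpha_l\le\alpha$. It rejects $H_0$ when
$$S_{h_l}^2>8\log(2/\alpha_l)\,D_{h_l}^2\tag{4}$$
for some $l$. Applying Lemma 2.1 conditionally on the first half shows that its size is at most $\alpha$.

Fix $\beta\in(0,1)$. The scan *covers* $\mathcal P$ if every $\pi\in\mathcal P$ has an index $l$ for which (4) holds with probability at least $1-\beta$. Define
$$N_k(\pi_0,\mathcal P)=\min\{N:\text{some scan of order $k$ and level $\alpha$ covers }\mathcal P\}.$$
Covering means that every alternative has a suitable kernel, and that the test can afford the correction for not knowing which one.

**Remark 2.1.** Kernels of order one give linear statistics. Kernels of order two are the functions $e_y^\top A(e_x-\pi_0)$ with $A$ an arbitrary matrix, and they include (2). Our upper bound may use matrices that are neither symmetric nor positive definite. Our lower bound applies to all of them.

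## 3 Minimax Performance Against Arbitrary Alternatives

### 3.1 Upper Bound

**Theorem 3.1 (Universal upper bound).** *For every $k\ge1$ and $\alpha,\beta\in(0,1)$, there is a constant $C=C(k,\alpha,\beta)$ with the following property. For every $d\ge2$, every $\pi_0$, and every $\mathcal P$ that is testable with $n$ observations,*
$$N_k(\pi_0,\mathcal P)\le C\,n^{1+1/k}\log^{2k+6}(100nd).$$

To see where the exponent comes from, put a prior on $\mathcal P$. Let $\Delta(t)$ measure how far the posterior predictive distribution is from $\pi_0$ after $t$ observations. This quantity is bounded, and testability forces $\Delta(n)$ to be at least about $1/n$. So $\Delta(t)$ cannot keep growing like $t^k$ much beyond $t=n^{1+1/k}$.

Now expand the mean of the Bayes predictor around the true $\pi$. When the sample size doubles, terms of degree $k$ or more lose a factor of at least $2^k$ in variance. If those terms carried all the signal, $\Delta$ would grow like $t^k$. At some sample size, therefore, a polynomial of degree $k-1$ carries part of the signal. This polynomial is a kernel of order $k$.

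The difficulty is that the polynomial depends on $\pi$, and a preliminary sample could reveal too much about $\pi$ for a Bonferroni correction to pay for. We estimate it instead from a *synthetic* sample, drawn from the posterior predictive distribution. The information in that sample is bounded in terms of $\Delta$ itself, yet medians computed from it are accurate under the true $\pi$.

**Remark 3.1.** Prior information may also take the form of a distribution on $\pi$. If a test of size $1/4$ has average power $1-\gamma$, then the set where its power is at least $3/4$ has prior mass at least $1-4\gamma$. Theorem 3.1 applies to that set.

### 3.2 Lower Bound

**Example 3.1 (Mixtures of polynomial graphs).** Let $q$ be prime. Index the bins by $\mathbb F_q^2$ and let $\pi_0$ be uniform. For a list $\theta=(\theta_1,\ldots,\theta_m)$ of polynomials over $\mathbb F_q$ of degree less than $k$, generate an observation as follows. Draw a *label* $\ell\in[m]$ and an *abscissa* $a\in\mathbb F_q$, uniformly and independently, and report $(a,\theta_\ell(a))$. Let $\mathcal P$ be the set of all the resulting distributions $\pi_\theta$.

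For $k=2$, each alternative is a mixture of $m$ lines. About $m^{2/3}$ observations produce three collinear points, which is unlikely under the null when $q$ is large. Two points on a random line, however, look almost independent.

**Theorem 3.2 (Sharpness of the exponent).** *Fix $k\ge1$, $\eta>0$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. For every sufficiently large $n$, there is an instance of Example 3.1 with $d\le n^{4k+9}$ that is testable with $n$ observations and satisfies*
$$N_k(\pi_0,\mathcal P)>n^{1+1/k-\eta}.$$

The theorem concerns actual rejection probabilities. It assumes no moment bound on the kernels and no bound on the length of the list. By Theorem 3.1, the same instance has $N_{k+1}\le n^{1+1/(k+1)+o(1)}$. Hence any two consecutive orders are polynomially separated.

## 4 Summary and Discussion

When $d$ is polynomial in $n$, the worst-case sample size of covering scans of order $k$ is $n^{1+1/k+o(1)}$, where $n$ is a sample size at which some test succeeds. Weight matrices give the exponent $3/2$, and higher orders bring it arbitrarily close to one.

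Three questions remain. First, the list in Theorem 3.1 may be exponentially long, and we give no efficient way to construct it. Second, both theorems concern the studentized tests (4). We do not determine the exponent for unsplit $U$-statistics calibrated by their exact null quantiles. Third, our logarithmic factor grows with $k$, so it is open whether order $\log n$ always suffices with $n\,\mathrm{polylog}(nd)$ observations.

## A Proofs

We write $C_k$ for constants that depend only on $k$, and we set $0/0=0$.

### A.1 Proof of Lemma 2.1

The argument follows de la Peña et al. (2004) and Bercu and Touati (2008). Put $S=\sum_if(\xi_i)$, $y^2=N\pi_0(f^2)$ and $D^2=\sum_if(\xi_i)^2+y^2$. If $y=0$, then $S=0$ almost surely, so assume $y>0$.

The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\mathbb E\exp(\lambda S-\lambda^2D^2/2)\le1$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,y^{-2})$ yields
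$$\mathbb E\Big[\frac y{\sqrt{D^2+y^2}}\exp\frac{S^2}{2(D^2+y^2)}\Big]\le1.$$
Since $\mathbb E(D^2+y^2)\le3y^2$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E\exp\{S^2/(4D^2+4y^2)\}\le3^{1/4}$. Now use $y^2\le D^2$ and Markov's inequality. ∎

### A.2 Prediction with Advice

In Sections A.2–A.4, $\mathcal P$ is testable with $n$ observations, $L=\log(100nd)$, and $\pi$ is drawn from a finitely supported prior $\mu$ on $\mathcal P$.

*Advice* is a discrete random variable $Z$ jointly distributed with $\pi$. A *Poisson sample of size $t$* is a vector $Y$ of independent $\mathrm{Pois}(t\pi(x))$ counts. Each new sample is independent of all earlier variables given $\pi$. Define
$$\delta(p)=\sum_x\frac{(p(x)-\pi_0(x))^2}{p(x)+\pi_0(x)},\qquad\bar\pi=\mathbb E[\pi\mid Z,Y],\qquad\Delta_Z(t)=\mathbb E\,\delta(\bar\pi).$$
The function $\delta$ is convex and at most $2$. By Jensen's inequality, $\Delta_Z(t)$ cannot decrease when $t$ grows or advice is added.

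**Lemma A.1.** *For any advice $Z$ and any $t\ge2n$:*

*(a) $\Delta_Z(t)\ge1/(256nL)$.*

*(b) Two Poisson samples $Y,Y'$ of size $t$ satisfy $I(Y;Y'\mid Z)\le24Lt\,\Delta_Z(2t)$.*

*Proof.* Let $\tau=(100nd)^{-2}$ and $\pi_\tau(x)=(1-\tau)\pi_0(x)+\tau/d$. With $H^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$, we use the inequality (Birgé and Massart, 1998)
$$\mathrm{KL}(p\|p')\le\{2+\log\max_x(p(x)/p'(x))\}H^2(p,p').$$
Since $H^2(p,\pi_0)\le\delta(p)$, $H^2(\pi_0,\pi_\tau)\le2\tau$ and $2+\log(d/\tau)\le4L$, we get
$$\mathrm{KL}(p\|\pi_\tau)\le8L\delta(p)+16L\tau.\tag{5}$$

(a) The mixture law of $n$ observations is at total variation distance at least $1/2$ from $\pi_0^{\otimes n}$, and hence at least $1/4$ from $\pi_\tau^{\otimes n}$. Let $\delta_n=\mathbb E\,\delta(\mathbb E[\pi\mid X_1,\ldots,X_n])$, which is nondecreasing in $n$. Pinsker's inequality, the chain rule and (5) give
$$1/8\le8nL\delta_n+16nL\tau\le8nL\delta_n+1/16.$$
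So $\delta_n\ge1/(128nL)$. A Poisson sample of size $2n$ has at least $n$ points with probability at least $1/2$, which proves (a).

(b) Generate $Y'$ from $M\sim\mathrm{Pois}(t)$ observations, and let $\delta'_s=\mathbb E\,\delta(\mathbb E[\pi\mid Z,Y,X_1,\ldots,X_s])$. The mutual information is at most the expected divergence of the law of $Y'$ given $(Z,Y)$ from the law of a Poisson sample from $\pi_\tau$. By the chain rule, (5) and monotonicity, this is at most
$$\mathbb E\big[M(8L\delta'_{M-1}+16L\tau)\big]=t\{8L\Delta_Z(2t)+16L\tau\}.$$
Finally, $\tau\le\Delta_Z(2t)$ by (a). ∎

**Lemma A.2 (Estimation from a synthetic sample).** *Let $T\ge2n$ and let $b$ be a positive integer. For each value of $Z$, suppose we are given at most $F$ square-integrable statistics of a Poisson sample of size $T$. There is advice $Z'$, generated from $Z$, a Poisson sample of size $bT$ and independent randomness, with*
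$$I(\pi;Z'\mid Z)\le24LbT\,\Delta_Z(2bT).$$
*Moreover, $(Z,Z')$ determines an estimate $\widehat W$ for each given statistic $W$ such that, with probability at least $1-6Fe^{-b/72}$,*
$$(\widehat W-\mathbb E_\pi W)^2\le4\operatorname{Var}_\pi W\quad\text{for all the given }W.$$

*Proof.* Draw $b$ Poisson samples of size $T$, jointly denoted by $\mathbf Y$. Draw $\pi'$ from the posterior given $(Z,\mathbf Y)$. Let $Z'$ consist of $b$ Poisson samples of size $T$ from $\pi'$.

The triples $(Z,\mathbf Y,\pi)$ and $(Z,\mathbf Y,\pi')$ have the same law. So $(Z,\mathbf Y,Z')$ is distributed as if both $\mathbf Y$ and $Z'$ had been drawn from $\pi$. Data processing gives $I(\pi;Z'\mid Z)\le I(\mathbf Y;Z'\mid Z)$. The pooled counts are sufficient, so Lemma A.1(b) gives the information bound.

Let $\widehat W$ be the lower median of $W$ over the samples in $Z'$. Consider four distribution functions of $W$, in this order: the true one under $\pi$, the empirical one on $\mathbf Y$, the true one under $\pi'$, and the empirical one on $Z'$. An empirical distribution function based on $b$ draws has uniform error above $1/12$ with probability at most $2e^{-b/72}$ (Massart, 1990). This applies to all three consecutive pairs.

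Outside an event of probability $6Fe^{-b/72}$, the first and last functions therefore differ by at most $1/4$, for every $W$. Then $\mathbb P_\pi(W\le\widehat W)$ and $\mathbb P_\pi(W\ge\widehat W)$ are both at least $1/4$. Chebyshev's inequality completes the proof. ∎

### A.3 Polynomial Approximation of the Bayes Predictor

Call $g:[0,\infty)^d\to\mathbb R$ *estimable at size $t$* if $g(p)=\mathbb E_p\hat g(Y)$ for all $p$, where $Y$ has independent $\mathrm{Pois}(tp(x))$ entries and $\hat g$ has polynomial growth. We use three elementary facts.

- Polynomials are estimable at every size, through factorial moments.
- By thinning, estimability at size $t$ implies estimability at every larger size.
- For $y\in[d]^j$, the derivative $\partial_yg$ is estimated by $t^j$ times the iterated forward difference of $\hat g$ in the coordinates $y_1,\ldots,y_j$.

The Poisson isometry (Last and Penrose, 2011) states that
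$$\mathbb E_\pi\hat g(Y)^2=\|g\|_t^2:=\sum_{j\ge0}t^{-j}w_j(g),\qquad w_j(g)=\frac1{j!}\sum_{y\in[d]^j}\pi(y_1)\cdots\pi(y_j)\{\partial_yg(\pi)\}^2.\tag{6}$$
The terms with $j\ge1$ sum to the variance.

A *predictor* is a family $g=(g_x)_{x\in[d]}$ of estimable functions, possibly depending on advice. Its signal and noise are
$$s(g)=\sum_x\{\pi(x)-\pi_0(x)\}g_x(\pi),\qquad v_t(g)=\sum_x\{\pi(x)+\pi_0(x)\}\|g_x\|_t^2.$$
Suppose $g$ is determined by $Z$ and is estimable at size $t$. Conditioning on $(Z,Y)$ gives
$$\mathbb Es(g)=\mathbb E\sum_x\hat g_x\{\bar\pi(x)-\pi_0(x)\},\qquad\mathbb Ev_t(g)=\mathbb E\sum_x\hat g_x^2\{\bar\pi(x)+\pi_0(x)\}.$$
By Cauchy–Schwarz,
$$\{\mathbb Es(g)\}^2\le\Delta_Z(t)\,\mathbb Ev_t(g).\tag{7}$$

The *Bayes predictor* for $(Z,t)$ has $\hat g_x=\{\bar\pi(x)-\pi_0(x)\}/\{\bar\pi(x)+\pi_0(x)\}$, with $\hat g_x=0$ on outcomes of probability zero. It satisfies $|\hat g_x|\le1$ and $\mathbb Es(g)=\mathbb Ev_t(g)=\Delta_Z(t)$.

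From now on, put
$$\varepsilon=1/(30L),\qquad t_*=2n(1024nL)^{1/k}.$$

**Lemma A.3.** *There is $\Gamma\in[2,C_kL^2]$, depending only on $k$, $n$ and $d$, with the following property. Let $Z$ be advice, let $2n\le t\le t_*$, and let $g$ be the Bayes predictor for $(Z,t)$. Then there are advice $\widetilde Z$ containing $Z$ and a predictor $P$ determined by $\widetilde Z$, whose components are polynomials of degree at most $k-1$, such that*
$$I(\pi;\widetilde Z)\le I(\pi;Z)+24L\Gamma t\,\Delta_Z(\Gamma t),\tag{8}$$
$$\mathbb Ev_{2t}(g-P)\le2^{-k}(1+\varepsilon)\Delta_Z(t).\tag{9}$$

*Proof.* Let $b$ and $\Lambda\ge2$ be integers of order $C_kL$, specified at the end. Put $T=\Lambda t$ and $\Gamma=(k+1)b\Lambda$.

**Construction.** Start with $R^{(k)}=g$ and take $j=k-1,\ldots,0$ in turn. At stage $j$, apply Lemma A.2, with all the advice collected so far, to the unbiased estimators at size $T$ of
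$$\partial_yR_x^{(j+1)}(\pi),\qquad y\in[d]^j,\ x\in[d].$$
There are at most $d^k$ of these. Clip each estimate to the range of the corresponding derivative over the simplex, which cannot increase its error. Call the result $c_x(y)$. It is symmetric in $y$. Set
$$R_x^{(j)}(p)=R_x^{(j+1)}(p)-\frac1{j!}\sum_{y\in[d]^j}c_x(y)\,p(y_1)\cdots p(y_j).$$
Let $R=R^{(0)}$ and $P=g-R$, and let $\widetilde Z$ be all the advice.

**Information.** The advice available before any stage is generated from $Z$ and a Poisson sample of size at most $(k-1)bT$. By Jensen's inequality, its value of $\Delta$ at size $2bT$ is at most $\Delta_Z(\Gamma t)$. Each stage thus adds at most $24LbT\Delta_Z(\Gamma t)$ to the mutual information. Summing gives (8).

**Accuracy.** Suppose all $k$ applications of Lemma A.2 succeed, and fix $x$. Stage $j$ leaves derivatives of order above $j$ unchanged, and later stages also leave those of order $j$ unchanged. Hence $|\partial_yR_x(\pi)|$ is the estimation error at stage $j$, for $y\in[d]^j$. Applying (6) to the variance of the estimator gives
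$$T^{-j}w_j(R_x)\le4\sum_{i>j}\binom ijT^{-i}w_i(R_x),\qquad j<k.$$
Put $Q_j=\sum_{i\ge j}2^iT^{-i}w_i(R_x)$. Then $Q_j\le(1+2^{j+2})Q_{j+1}$ for $j<k$. Since $w_i(R_x)=w_i(g_x)$ for $i\ge k$, we have $Q_k\le(2/\Lambda)^k\|g_x\|_t^2$. Therefore $Q_0\le C_k\Lambda^{-k}\|g_x\|_t^2$. Separating the orders below $k$ from the others,
$$\|R_x\|_{2t}^2\le\Lambda^{k-1}Q_0+2^{-k}\|g_x\|_t^2\le(C_k/\Lambda+2^{-k})\|g_x\|_t^2.$$

**Failure event.** The derivatives of $g_x$ of order below $k$ are bounded by $(2t)^{k-1}$. Each stage at most doubles this bound on the simplex. So $v_{2t}(R)\le C_kt^{2k}$ always, and
$$\mathbb Ev_{2t}(R)\le(2^{-k}+C_k/\Lambda)\Delta_Z(t)+C_kd^kt^{2k}e^{-b/72}.$$
We have $t\le e^{3L}$ and $\Delta_Z(t)\ge1/(256nL)$. Taking $b$ and $\Lambda$ to be large enough multiples of $\lceil L\rceil$, depending only on $k$, gives (9). ∎

### A.4 A Polynomial Predictor for Every Prior

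Define the *efficiency* of a polynomial predictor at $\pi$ by $e(\pi,P)=s(P)^2/v_{2t_*}(P)$. Put
$$K=24L\Gamma^{k+1},\qquad N_0=4\varepsilon^{-2}(8Kt_*+512nL^2).$$
Then $N_0\le C_kn^{1+1/k}L^{2k+6}$.

**Lemma A.4.** *For every finitely supported prior $\mu$ on $\mathcal P$, there are a fixed polynomial predictor $P$ of degree at most $k-1$ and a number $u\ge L$ such that*
$$\mu\{\pi:N_0\,e(\pi,P)\ge u\}\ge e^{-u/2}.$$

*Proof.* We run a procedure on pairs $(Z,t)$, starting with no advice and $t=2n$. Write $\Delta=\Delta_Z(t)$ for the current value. The procedure maintains
$$I(\pi;Z)\le Kt\Delta.\tag{10}$$

If $\Delta_Z(\Gamma t)\ge\Gamma^k\Delta$, move to $(Z,\Gamma t)$. This preserves (10).

Otherwise apply Lemma A.3. By (8) and (10), $I(\pi;\widetilde Z)\le2Kt\Delta$. If $\mathbb Es(P)\ge\varepsilon\Delta$, stop. If not, then $\mathbb Es(g-P)\ge(1-\varepsilon)\Delta$, and (7) and (9) give
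$$\Delta_{\widetilde Z}(2t)\ge2^k\frac{(1-\varepsilon)^2}{1+\varepsilon}\Delta\ge2^k(1-3\varepsilon)\Delta.$$
In this case move to $(\widetilde Z,2t)$, which again preserves (10).

Each move multiplies $\Delta$ by at least $3/2$. Since $1/(256nL)\le\Delta\le2$, there are at most $5L$ moves. Every pair reached therefore satisfies
$$2\ge\Delta\ge(1-3\varepsilon)^{5L}\frac{(t/2n)^k}{256nL}\ge\frac{(t/2n)^k}{512nL}.$$
Thus $t\le t_*$ throughout, so each use of Lemma A.3 is justified, and the procedure stops.

At the stop, $\mathbb Ev_{2t_*}(P)\le2\mathbb Ev_t(g)+2\mathbb Ev_{2t}(g-P)\le4\Delta$. Cauchy–Schwarz gives $\mathbb Ee(\pi,P)\ge\varepsilon^2\Delta/4$. Hence
$$N_0\,\mathbb Ee(\pi,P)\ge(8Kt_*+512nL^2)\Delta\ge4I(\pi;\widetilde Z)+2L.\tag{11}$$

Suppose the lemma is false. Integrating the tail bound, every fixed $P$ satisfies
$$\mathbb E_\mu\exp\{N_0e(\pi,P)/4\}\le e^{L/4}+\int_L^\infty\tfrac14e^{-u/4}\,du\le2e^{L/4}.$$
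Apply the inequality $\mathbb E_\nu W\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^W$ to the posterior $\nu$ given each value of $\widetilde Z$, and average. This gives $N_0\mathbb Ee(\pi,P)\le4I(\pi;\widetilde Z)+L+4\log2$. Since $L>5$, it contradicts (11). ∎

### A.5 Proof of Theorem 3.1

We first turn an efficient predictor into a test with a fixed sample size.

**Lemma A.5.** *Let $N\ge2t_*+k$. To each polynomial predictor $P$ of degree at most $k-1$ one can attach at most $kd^{2k}$ kernels of order $k$ with the following property. There is $c=c(k,\beta)>0$ such that, whenever $cNe(\pi,P)\ge1$, one of these kernels satisfies*
$$\mathbb P_\pi\big(S_h^2\ge cNe(\pi,P)D_h^2>0\big)\ge1-\beta/2.$$

*Proof.* Let $h$ be a symmetric function of $j\le k-1$ arguments with values in a Euclidean space, and let $h^{(i)}$ be its canonical components under $\pi$. The associated $U$-statistic $f$ satisfies (Hoeffding, 1948)
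$$\mathbb E\|f\|^2=\sum_{i=0}^j\binom ji^2\binom Ni^{-1}\mathbb E\|h^{(i)}\|^2.\tag{12}$$

**From a polynomial to a kernel.** On the simplex, write $P_x(p)=\mathbb E_ph(X_1,\ldots,X_{k-1},x)$ with $h$ symmetric in the $X_i$. Comparing Taylor coefficients at $\pi$ shows that $\binom{k-1}ih^{(i)}(\cdot,x)$ is the canonical projection of $y\mapsto\partial_yP_x(\pi)/i!$. This projection is a contraction in $L^2(\pi^{\otimes i})$. So (12) gives
$$\mathbb Ef(x)^2\le\sum_i\frac{w_i(P_x)}{N(N-1)\cdots(N-i+1)}\le\|P_x\|_{2t_*}^2.$$
Now center $h$ under $\pi_0$ in its last argument. For the resulting $f$, put
$$G=\pi(f),\qquad V=\pi(f^2)+\pi_0(f^2).$$
Centering multiplies $V$ by at most $6$. Hence $\mathbb EG=s(P)$ and $\mathbb EV\le6v_{2t_*}(P)$, so $\mathbb EG^2/\mathbb EV\ge e(\pi,P)/6$.

**Making $G$ concentrate.** Suppose $\operatorname{Var}G>(\beta/48)\mathbb EG^2$. For bins $y,y'$, consider $h'=h(y,\cdot)-h(y',\cdot)$, which has one argument fewer and is still centered. Its canonical component of order $i-1$ is $h^{(i)}(y,\cdot)-h^{(i)}(y',\cdot)$. Let $G',V'$ be the corresponding quantities, and draw $y,y'$ independently from $\pi$. The $i$th coefficient in (12) is within a factor $C_k$ of $N^{-i}$, so
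$$\mathbb E_{y,y'}\mathbb EG'^2\ge C_k^{-1}N\operatorname{Var}G,\qquad\mathbb E_{y,y'}\mathbb EV'\le C_kN\,\mathbb EV.$$
Some pair therefore has $\mathbb EG'^2/\mathbb EV'\ge(\beta/C_k)\,\mathbb EG^2/\mathbb EV$.

Repeat this step as long as the variance condition holds. After $k-1$ steps $G$ is constant. We thus reach a kernel with
$$\operatorname{Var}G\le(\beta/48)\mathbb EG^2,\qquad\mathbb EG^2/\mathbb EV\ge c'e(\pi,P),$$
where $c'=c'(k,\beta)>0$. At most $kd^{2k}$ kernels can arise from $P$ in this way, and we attach them all. Adding dummy arguments and symmetrizing gives each of them order $k$ without changing $f$.

**Power.** Put $B^2=6N\mathbb EV/\beta$. By the Chebyshev and Markov inequalities, each of the events
$$|G|\ge\tfrac12(\mathbb EG^2)^{1/2},\qquad|S_h-NG|\le B,\qquad D_h\le B$$
fails with probability at most $\beta/6$. When all three hold,
$$|S_h|\ge B\big\{(\beta c'Ne(\pi,P)/24)^{1/2}-1\big\}.$$
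The lemma follows with $c=\beta c'/96$, since $S_h\ne0$ implies $D_h>0$. ∎

We now prove the theorem. Let $N=\lceil C'N_0\rceil$, with $C'$ large. Choose a set $\mathcal P'\subset\mathcal P$ that is an $\ell_1$ net of radius $\beta/(2N)$ and has at most $(1+4N/\beta)^d$ points. Replacing $\pi$ by its nearest net point changes the law of $2N$ observations by at most $\beta/2$ in total variation. It is therefore enough to obtain power $1-\beta/2$ on $\mathcal P'$.

Apply Lemma A.4 to the uniform prior on $\mathcal P'$, obtaining $(P_1,u_1)$. Remove the points with $N_0e(\pi,P_1)\ge u_1$, and repeat until none is left. Step $l$ removes at least a fraction $e^{-u_l/2}$ of the remaining points. Comparison with the harmonic series gives
$$\sum_le^{-u_l/2}\le1+\log|\mathcal P'|.$$
Give each kernel attached to $P_l$ the weight
$$\frac{\alpha\,e^{-u_l/2}}{kd^{2k}(1+\log|\mathcal P'|)}.$$
These weights sum to at most $\alpha$. Since $u_l\ge L$, the corresponding threshold in (4) is at most $C(k,\alpha,\beta)(\log C')\,u_l$.

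For a point removed at step $l$, Lemma A.5 supplies a kernel with $S_h^2\ge cC'u_lD_h^2>0$ with probability at least $1-\beta/2$. For $C'$ large enough in terms of $k$, $\alpha$ and $\beta$, this implies (4). ∎

### A.6 Proof of Theorem 3.2

We may assume $\eta\le1$. In Example 3.1, take $m=\lfloor c_0n^{1+1/k}\rfloor$ with $c_0=c_0(k)\le1$ small, and take a prime $q\in[m^{k+2},2m^{k+2}]$. For large $n$ we have $n\le m$ and $d=q^2\le n^{4k+9}$.

**Part (i): testability.** Reject if some $k+1$ of the $n$ observations have distinct abscissas and lie on the graph of a polynomial of degree less than $k$. The size is at most $n^{k+1}/q\to0$.

Under $\pi_\theta$, let $W$ count the sets of $k+1$ observations with a common label. Then $\mathbb EW=\binom n{k+1}m^{-k}$, which is large when $c_0$ is small. Sets sharing at most one index have uncorrelated indicators. Counting the other pairs gives
$$\operatorname{Var}W\le C_k\,\mathbb EW\sum_{s=2}^{k+1}(n/m)^{k+1-s}\le C_k\,\mathbb EW.$$
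So $W>0$ with probability at least $7/8$. All abscissas are distinct with probability tending to one, so the power is at least $3/4$ for every $\theta$.

**Part (ii): reduction to a divergence bound.** For large $n$, $m^{1-\eta/3}\ge n^{1+1/k-\eta}$. We therefore show that no scan covers $\mathcal P$ when $N\le m^{1-\eta/3}$. Below, constants depend only on $k,\eta,\alpha,\beta$, and $m$ is large in terms of these.

Let $\mu$ be the uniform distribution on lists $\theta$. Fix a kernel $h$ and a threshold $u\ge8\log(2/\alpha)$, and write $S=S_h$ and $D=D_h$. Let $\mathc B$ be the set of $\theta$ with $\mathbb P_\theta(S^2>uD^2)\ge1-\beta$. It suffices to prove
$$\mu(\mathcal B)\le e^{-u/8}.\tag{13}$$
Indeed, the alternatives detected by some member of a scan then have prior mass at most $\sum_l\alpha_l/2<1$.

Assume $\mathcal B$ is nonempty, and let $\nu=\mu(\cdot\mid\mathcal B)$. Put $w=\lceil3/\eta\rceil$ and $J=w^2$. We enlarge the experiment to include:

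- a ghost copy $X_1',\ldots,X_N'$ of the first half, drawn from the same $\pi_\theta$;
- the labels of all $3N$ observations;
- an independent uniform assignment of each index $1,\ldots,N$ to one of $J$ groups;
- independent uniform variables $\zeta_{N+1},\ldots,\zeta_{2N}$ on $[0,1]$.

Write $\mathbb P_\mu$ and $\mathbb P_\nu$ for its laws under the two priors. Given the labels, the data depend only on $\theta_\Omega$, where $\Omega$ is the set of labels used. Each label lies in $\Omega$ with the same probability $p_\Omega\le3N/m$. Shearer's inequality (Chung et al., 1986) states that the entropy of $\theta_\Omega$, averaged over $\Omega$, is at least $p_\Omega$ times the entropy of $\theta$. Since $\mu$ is uniform, it gives
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\mu)\le\frac{3N}m\,\mathrm{KL}(\nu\|\mu)=\frac{3N}m\log\frac1{\mu(\mathcal B)}.$$
As $N/m\to0$, (13) will follow once we show that, for a constant $c>0$,
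$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\mu)\ge cu.\tag{14}$$
We use Pinsker's inequality and the following bound, valid for every event $E$:
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\mu)\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_\mu(E)}-\log2.\tag{15}$$

**Part (iii): observations with a new label.** An index in the second half has *type* $(j,r)$ if its label occurs $j$ times in the first half and it is the $r$th index of the second half with that label. Indices of the same type have distinct labels. Let $S_{j,r}$ be the part of $S$ that comes from type $(j,r)$.

Because $\alpha+\beta<1$, we can fix $\rho\in(0,1/3)$ with
$$3^{1/4}(\alpha/2)^{(1-\rho)^2}<1-\beta-3\rho.$$
Let $E_0=\{|S_{0,1}|>(1-\rho)\sqrt u\,D\}$. Under $\mathbb P_\mu$, given the labels and the first half, the observations of type $(0,1)$ are independent and uniform. By Lemma 2.1,
$$\mathbb P_\mu(E_0)\le3^{1/4}e^{-(1-\rho)^2u/8}<1-\beta-3\rho.$$
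If $\mathbb P_\nu(E_0)\ge1-\beta-2\rho$, then (14) follows from Pinsker's inequality for bounded $u$ and from (15) for large $u$.

Otherwise $|S-S_{0,1}|>\rho\sqrt u\,D$ with $\mathbb P_\nu$-probability at least $2\rho$. The probability that some label occurs more than $w$ times among $X_1,\ldots,X_{2N}$ is at most $m(2N/m)^{w+1}\to0$. Hence there is a type $(j,r)\ne(0,1)$ with $j+r\le w$ such that
$$\mathbb P_\nu\big(|S_{j,r}|>2a\sqrt u\,D\big)\ge2a,\qquad a=\rho/(2w^2).$$
Fix this type for the rest of the proof.

**Part (iv): using the order of the kernel.** Let $p_j\ge1/2$ be the probability that $j$ given indices fall in distinct groups. Retain an index $i$ of type $(j,r)$ if the $j$ first-half observations with its label lie in distinct groups and $\zeta_i\le1/(2p_j)$. Let $I$ be the set of retained indices.

Given the observations and labels, each index of this type is retained independently with probability $1/2$. So $I$ and its complement within the type have the same conditional law. One of the two carries at least half of $|S_{j,r}|$. Thus
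$$\mathcal A=\Big\{\Big|\sum_{i\in I}f(X_i)\Big|>a\sqrt u\,D\Big\}\quad\text{satisfies}\quad\mathbb P_\nu(\mathcal A)\ge a.$$

For $C\subset[J]$, form a hybrid first half that uses $X_i$ when the group of $i$ is in $C$ and $X_i'$ otherwise. Let $f_C$, $D_C$ and $\mathcal A_C$ be $f$, $D$ and $\mathcal A$ computed from this hybrid and its labels. The original sample corresponds to $C=[J]$.

Resampling one group at a time and applying Cauchy–Schwarz $J$ times gives $\mathbb P_\nu(\bigcap_C\mathcal A_C)\ge a^{2^J}$. Exchanging the original and ghost observations within any set of groups preserves the law and this intersection. These exchanges act transitively on the sets $C$. Therefore
$$\mathbb P_\nu\big(\mathcal A\cap\{D=\max_CD_C\}\big)\ge2^{-J}a^{2^J}=:2c_1.\tag{16}$$

Let $I'\subset I$ consist of the indices whose labels do not occur in the ghost sample. Condition on everything except the ghost sample. The events $i\notin I'$, for $i\in I$, are then exchangeable and negatively correlated, and each has probability at most $N/m$. So
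$$\mathbb E\Big(\sum_{i\in I\setminus I'}f(X_i)\Big)^2\le\frac Nm\Big\{\Big(\sum_{i\in I}f(X_i)\Big)^2+D^2\Big\}.$$
It follows that on $\mathcal A$ we have $|\sum_{i\in I'}f(X_i)|>a\sqrt u\,D/2$, except with probability $4(1+a^{-2})N/m\to0$.

Each term in (3) involves at most $k-1$ groups. So $f_C$ is a polynomial of degree at most $k-1$ in the indicator vector of $C$. By Möbius inversion,
$$f=\sum_{|C'|\le k-1}\ \sum_{C\subset C'}(-1)^{|C'\setminus C|}f_C,$$
and this sum has at most $3^J$ terms. Put $a'=a/(2\cdot3^J)$. Let $E$ be the event that all $3N$ abscissas are distinct and that
$$\Big|\sum_{i\in I'}f_C(X_i)\Big|>a'\sqrt u\,D_C\quad\text{for some $C$ with }|C|\le k-1.$$
Two abscissas coincide with probability at most $9N^2/q\to0$. Together with (16), this gives $\mathbb P_\nu(E)\ge c_1$.

**Part (v): the event $E$ is rare under $\mathbb P_\mu$.** Fix $C$ with $|C|\le k-1$. Condition on all the labels, the groups, the $\zeta_i$, and the hybrid sample for $C$. This fixes $I'$ and $f_C$.

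The labels of the indices in $I'$ are distinct, and each occurs at most $k-1$ times in the hybrid. A uniform polynomial of degree less than $k$ takes independent uniform values at any $k$ distinct points. Hence the law of $(X_i)_{i\in I'}$, restricted to the event of distinct abscissas, is dominated by $\pi_0^{\otimes I'}$.

We also have $D_C^2\ge\sum_{i\in I'}f_C(X_i)^2+N\pi_0(f_C^2)$. The conditional probability that $E$ occurs through this $C$ is therefore at most $2e^{-a'^2u/8}$ by Lemma 2.1. It is also at most $|I'|/(a'^2N)$ by Chebyshev's inequality. Since $(j,r)\ne(0,1)$, every index in $I'$ shares its label with another of the $2N$ observations, so $\mathbb E|I'|\le2N^2/m$. Summing over $C$,
$$\mathbb P_\mu(E)\le2^{J+1}\min\Big\{e^{-a'^2u/8},\ \frac N{a'^2m}\Big\}.$$
Thus $\log(1/\mathbb P_\mu(E))\ge a'^2u/16+(\eta/6)\log m-O(1)$. With $\mathbb P_\nu(E)\ge c_1$, inequality (15) gives (14) for large $m$, uniformly in $h$, $u$ and $N$. This proves (13) and the theorem. ∎
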